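# Three bits of leader memory are sufficient for upper confidence bound policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit model of Vial, Shakkottai and Srikant, in which a leader chooses arms and a follower at the chosen arm replies with one bit computed from that arm's rewards. Their leader stores an estimate for every arm and reads a clock. We show that it needs neither. A fixed automaton that remembers only the current arm and three further bits matches the asymptotic regret of every upper confidence bound policy in their class, although no agent knows the time and no follower hears about the other arms. With different messages, the same automaton attains the optimal regret constant for $[0,1]$-valued rewards together with worst-case regret $O(n^{1/2+\epsilon})$. For three or more arms, we show that one bit of memory is not enough.

## 1 Introduction

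In a sensor network, the device that chooses an action is often not the one that sees its outcome. Vial, Shakkottai and Srikant [1] model this by a $K$-armed bandit with one leader and $K$ followers, one per arm. The leader names an arm, and the follower there observes the reward and returns a single bit. They prove that this restriction is asymptotically free. For every upper confidence bound (UCB) policy $g$ in a broad class, there are an arm policy $\pi^a$ and a message policy $\pi^m$ with
$$\limsup_{n\to\infty} R_n(\pi^a,\pi^m)/\tilde R_n(g)\le 1, \tag{1}$$
where $R_n$ is the regret with one-bit feedback and $\tilde R_n(g)$ is the regret of $g$ with full feedback.

The followers in [1] are *local*: a follower's $s$-th bit depends only on its own first $s$ rewards. The leader, in contrast, keeps a count and an estimate for each arm and evaluates indices that depend on the current time. Since the followers already hold all the data, we ask how much of this leader is needed. *Can the leader be a finite automaton with no clock, while the followers remain local?*

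There is reason to expect not. An optimal policy pulls a suboptimal arm about $c\log n$ times, where $c$ depends on both that arm and the best one. The follower at the suboptimal arm knows neither $n$ nor the best mean. The leader cannot store these numbers, and it cannot hand them to a follower, because local followers do not listen.

### 1.1 Our contributions

We show that the answer is yes. Our leader (Algorithm 1) is deterministic. Its state consists of the current arm and a three-bit register, whatever the number of arms.

- For every $g$ in the class of [1], there are local followers with which this leader satisfies (1). The leader does not depend on $g$ (Theorem 1).
- With other local followers, it attains the Burnetas–Katehakis constant [19] for $[0,1]$-valued rewards, which is in general smaller than the constants obtained in [1]. The same policy has worst-case regret $O(n^{1/2+\epsilon})$ (Theorem 2).
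- If $K\ge3$, no leader with a one-bit register is asymptotically optimal for Bernoulli rewards, whatever the local followers do (Theorem 3).

The idea is that followers vote on hypothetical values of the quantities they do not know. Each one repeatedly transmits its replies to a common list of proposals, such as "the time is roughly $t$, and only arm $j$ has an index above $p$." The leader only has to detect the first proposal that nobody rejects. However, reading a vote requires pulling an arm, so the voting must fit inside the logarithmic exploration budget without changing its constant.

### 1.2 Related work

The two closest results are negative. Gore and Kalyanakrishnan [2] consider indices that depend only on an arm's own history and are recomputed only when that arm is pulled. They show that such policies cannot have polylogarithmic regret on all instances. On the other side, a clockless finite automaton that observes Bernoulli rewards directly has linear regret on some instance [3, 4]. Our results show that combining local arms with a clockless automaton gives optimal regret. This is consistent with [2], because our leader does not maximize a local index. The global information whose need is identified there can be carried in three bits.

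Positive results for learners with little memory use a clock [5] or registers whose length grows with the horizon [6, 7]. Other work on bandits with few bits of feedback, such as [8, 9, 10], limits the messages and leaves the learner's memory unrestricted. We know of no earlier work on a finite-state leader with local followers.

Several ingredients are borrowed. Our leader is a multi-tape automaton in the sense of Rabin and Scott [11], and the list of proposals is a decision list [12]. Pulling arms in growing epochs goes back at least to `UCB2` [13]. The index in Theorem 2 is a version of empirical `KL-UCB` [14], analyzed with the duality of [15] and the mixture martingale of [16, 17]. Theorem 1 uses the lower bound on $\tilde R_n(g)$ from [1].

## 2 Preliminaries

### 2.1 Formal definition of the setting

Let $K\ge2$. Arm $k\in[K]$ has i.i.d. rewards $X_{k,1},X_{k,2},\dots$ with law $\nu_k$ on $[0,1]$ and mean $\mu_k$, independently across arms. We write $\hat\mu_{k,s}$ and $\hat\nu_{k,s}$ for the empirical mean and distribution of the first $s$ rewards. Let $\star$ be a best arm and $\Delta_k=\mu_\star-\mu_k$. If $A_t$ is the arm pulled at time $t$ and $T_k(n)$ is the number of pulls of $k$ up to time $n$, the regret is
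$$R_n=\sum_k\Delta_k\,\mathbb E T_k(n).$$
We call an instance *regular* if its best arm is unique and all means lie in $(0,1)$. This is the standing assumption of [1].

**Definition 1.** A message policy is *local* if the bit $M_{k,s}$ sent on the $s$-th pull of arm $k$ is a function of $k$ and $X_{k,1},\dots,X_{k,s}$. We call the sequence $(M_{k,s})_{s\ge1}$ the *tape* of arm $k$.

**Definition 2.** An arm policy *has $b$ bits of memory* if it has a state $(A_t,Z_t)\in[K]\times\{0,1\}^b$, with a fixed initial value, such that
$$(A_{t+1},Z_{t+1})=\phi\big(A_t,Z_t,M_{A_t,T_{A_t}(t)}\big)$$
for a map $\phi$ that does not depend on $t$.

### 2.2 Upper confidence bound policies

Let $d$ be the Bernoulli Kullback–Leibler divergence and $f(t)=1+t\log^2t$. Given a decision function $g_t(x,s)$, the full-feedback policy pulls each arm once and then maximizes $g_t(\hat\mu_{k,s},s)$ over $k$, where $s$ is the current count of arm $k$. For $0<x_1<x_2<1$, let
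$$S_t(x_1,x_2)=\min\{s\ge1:g_t(x_1,s)\le x_2\}.$$
The class of [1], which contains `UCB1` and `KL-UCB`, is defined by the following conditions. Only $t\ge2$ is relevant.

- **(A1)** $g_t(x,s)$ is nondecreasing in $t$ and $x$, and nonincreasing in $s$.
- **(A2)** $g_t(x,s)\to x$ as $s\to\infty$, for $x\in(0,1)$.
- **(A3)** For $x<1$, we have $g_t(x,s)>x$, and $d(x,g_t(x,s))\ge\log(f(t))/s$ whenever $g_t(x,s)<1$.
- **(A4)** $S_t(x_1,x_2)=o(t)$.
- **(A5)** $\displaystyle\lim_{\delta\downarrow0}\lim_{t\to\infty}\frac{S_t(x_1+\delta,x_2-\delta)}{S_{\lceil(1-\delta)t\rceil}(x_1-\delta,x_2+\delta)}=1$.

We read (A3) as including $x=0$, as the proofs in [1] do.

Our construction accepts any *index* $G_{k,s}(t)\in[0,1]$ that is determined by the first $s$ rewards of arm $k$, is nondecreasing in $t$, and has $G_{k,0}(t)=1$. We use two choices for $s\ge1$:
$$G_{k,s}(t)=\min\{1,g_t(\hat\mu_{k,s},s)\}, \tag{2}$$
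$$G_{k,s}(t)=\sup\{m\in[0,1): s\,\mathcal K(\hat\nu_{k,s},m)\le\log(t(s+1))\}. \tag{3}$$
Here $\mathcal K(\nu,m)$ is the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $m$.

## 3 Algorithm

### 3.1 Packets and rounds

We first describe the behavior we want, and then the bits that produce it.

Fix an integer $a\ge1$, and set
$$D=a+3,\qquad \tau(i)=120K^2(i-1)^D.$$
Each tape is divided into *packets*. Packet $i\ge1$ occupies positions $\tau(i)+1,\dots,\tau(i+1)$ and is computed from the first $\tau(i)$ rewards.

A *schedule* is a sequence of perfect squares $1=L_1<L_2<\cdots$. Packet $i$ has *level* $\ell$ if $L_\ell\le i<L_{\ell+1}$. We write $t_\ell=\tau(L_{\ell+1})$ for the position at which level $\ell$ ends, with $t_0=0$.

Play proceeds in *rounds*. At the start of a round, arm $k$ has a current packet $i_k$, initially $1$. Let $\underline h=\min_k i_k$, and let $\bar\ell$ be the largest level of a current packet. The *bid* of arm $k$ is
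$$\big\lceil \underline h^{\,a}\,G_{k,\tau(i_k)}(t_{\bar\ell})\big\rceil .$$
Thus the most advanced arm supplies the time, and the least advanced arm sets the precision. The arms then move as follows.

- If there is exactly one highest bidder and its level is $\bar\ell$, it **leaps** to packet $L_{\bar\ell+1}$.
- Otherwise, every highest bidder $k$ **hops** to the smallest perfect square exceeding $i_k$.
- In both cases, every other arm $k$ **steps** to packet $i_k+1$.

**Remark 1.** Steps are the cost of reading an arm's votes. Hops let a suboptimal arm explore at its own rate, while changing its count by a factor of only $1+o(1)$. If the best arm also advanced by hops, there would be so many rounds that the steps alone would exceed the exploration budget. Leaps prevent this.

### 3.2 Message policy

A *proposal* is a tuple $(h,w,\ell,j,p)$ with
$$h\ge1,\quad w\in[K],\quad \ell\in[h],\quad j\in[K+1],\quad p\in\{0,\dots,h^a\}.$$
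Proposals are ordered lexicographically. Packet $i$ of follower $k$ contains a reply to each proposal with $h\le i$.

The reply is *no* if $k=w$ and $i\ne h$. It is also *no* if the level of $i$ exceeds $\ell$. Otherwise, with $b=\lceil h^aG_{k,\tau(i)}(t_\ell)\rceil$, the reply is

- *leap*, if $j=k$, $b>p$, and $i$ has level $\ell$;
- *step*, if $j\in[K]\setminus\{k\}$ and $b\le p$;
- *hop*, if $j=K+1$ and $b=p$;
- *step*, if $j=K+1$ and $b<p$;
- *no*, in all remaining cases.

Replies are encoded by words of length 36, where exponents denote repetition:
$$\text{no}=1^{36},\qquad \text{leap}=0^{18}1^{18},\qquad \text{hop}=1\,0^{18}1^{17},\qquad \text{step}=1^20^{18}1^{16}.$$
The packet consists of the header $1^{12}$, the replies in order, padding by zeros, and the footer
$$111\,[0]\,1\,[0]\,1^{e_k}\,0\,1. \tag{4}$$
The first bracketed zero is present exactly when $i+1$ belongs to the schedule. The second is present exactly when $i+1$ is a perfect square. We take $e_1=7$, and $e_k=1$ for $k\ge2$.

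There are at most $2K(K+1)i^{a+2}\le3K^2i^{D-1}$ replies. The unpadded packet therefore has length at most $108K^2i^{D-1}+27\le\tau(i+1)-\tau(i)$, so it fits. This defines a local message policy $\pi^m$.

### 3.3 Arm policy

> **Algorithm 1: Arm policy $\pi^a$ (at leader)**
>
> Repeat the following two phases forever.
>
> 1. **Vote.** Pull arms $1,\dots,K$ once each, in order. Repeat such passes until all $K$ bits of a pass are $0$.
> 2. **Move.** For $k=1,\dots,K$, set $z=0$ and pull arm $k$ repeatedly. Add one to $z$ modulo $6$ for each $1$ received. Leave the arm when a $0$ is received while $z=3$.

During a vote, the register records whether the current pass has contained a $1$. During a move, it records $z$. These are $2+6=8$ values, so $\pi^a$ has three bits of memory.

**Proposition 1.** *Under $(\pi^a,\pi^m)$, each iteration of Algorithm 1 carries out one round of Section 3.1. At the start of round $r$ we have $\bar\ell\le r\le\underline h$, and arm $k$ has been pulled between $\tau(i_k)-11$ and $\tau(i_k)$ times.*

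*Proof.* See Appendix A. ∎

## 4 Results

We begin with a bound that holds for every realization of the rewards. Fix $n$ and $\delta\in(0,1)$, and let $\lambda=\min\{\ell:t_\ell\ge n+11\}$. For $k\ne\star$, define
$$
\begin{aligned}
H_k(t)&=\sup\{s\ge0:G_{k,s}(t)>\mu_\star-2\delta\},\\
U&=\max\{\ell\in[\lambda]:\inf\nolimits_sG_{\star,s}(t_\ell)<\mu_\star-\delta\},\\
W_k&=\max\{\ell\in[\lambda]:H_k(t_\ell)\ge t_{\ell-1}\},\\
Y_k&=\max\{H_k(t_\lambda),\,t_U,\,t_{W_k}\},
\end{aligned}
$$
with $\max\emptyset=0$. The term $H_k(t_\lambda)$ is the amount of exploration that the index requests. The other two terms of $Y_k$ cover levels at which the best arm looks bad or arm $k$ might leap.

**Lemma 1.** *Let $\rho=\delta^{-1/a}$. There is a constant $c=c(K,a)$ such that, for every $k\ne\star$,*
$$T_k(n)^{1/D}\le Y_k^{1/D}+c\Big(\rho\,Y_k^{1/(2D)}+\rho^2+\lambda+\max_{j\ne\star}T_j(n)^{1/(2D)}\Big).$$

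*Proof sketch.* Arm $k$ never leaps beyond position $Y_k$. Once it has passed that position, it only steps, except possibly in the first $\rho$ rounds. It remains to count rounds. There are at most $\lambda$ leaps, and every other round can be charged to a perfect square below the packet of some arm other than $\star$. The full proof is in Appendix B. ∎

The next lemma gives conditions under which the error terms are negligible. We say that $\Theta$ has an *exponential tail* if $\mathbb P(\Theta\ge s)=O(e^{-\eta s})$ for some $\eta>0$.

**Lemma 2.** *Fix a regular instance and $\delta$. Suppose that:*

1. *$\mathbb P(\inf_sG_{\star,s}(t)<\mu_\star-\delta)=O(1/t)$.*
2. *For each $k\ne\star$ and all $t$, $H_k(t)\le\max\{\sigma_k(t),\Theta_k\}$, where $\sigma_k$ is deterministic and $\Theta_k$ has an exponential tail.*
3. *The sequences $\sigma_k(t_\ell)$, $k\ne\star$, have the same order of growth, with $\ell^D=o(\sigma_k(t_\ell))$ and $\sigma_k(t_\ell)+\log t_\ell=o(t_{\ell-1})$.*

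*Then $\mathbb ET_k(n)\le(1+o(1))\,\sigma_k(t_\lambda)$ for every $k\ne\star$.*

*Proof.* See Appendix C. ∎

### 4.1 Asymptotic bound for general UCB-based policies

**Theorem 1 (Main result).** *Let $g$ satisfy (A1)–(A5), and let $\pi^a$ be Algorithm 1. There is a local message policy $\pi^m$ such that, on every regular instance,*
$$\limsup_{n\to\infty}\frac{R_n(\pi^a,\pi^m)}{\tilde R_n(g)}\le1.$$

*Proof.* See Appendix D, where we use the index (2) and a schedule adapted to the growth of $S_t$. ∎

### 4.2 Optimal constant and worst-case bound

The followers may use their whole empirical distributions at no cost to the leader.

**Theorem 2.** *Fix $a\ge1$. Use Algorithm 1, the index (3), and the schedule $L_\ell=4^{(\ell-1)^{2D}}$. On every regular instance,*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{k\ne\star}\frac{\Delta_k}{\mathcal K(\nu_k,\mu_\star)}. \tag{5}$$
*Moreover, there is $c=c(K,a)$ such that, on every instance and for all $n\ge2$,*
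$$R_n\le c\,n^{1/2+3/a}\log^2n. \tag{6}$$

*Proof.* See Appendix E. ∎

The constant in (5) matches the lower bound of [19], which applies even with full feedback and unlimited memory. Taking $a>3/\epsilon$ in (6) gives $O(n^{1/2+\epsilon})$.

### 4.3 One bit of memory is not sufficient

**Theorem 3.** *Let $K\ge3$. For every arm policy with one bit of memory and every local message policy, some regular Bernoulli instance has*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}>\sum_{k\ne\star}\frac{\Delta_k}{d(\mu_k,\mu_\star)}.$$

*Proof sketch.* Each arm has four outgoing transitions. At least two must leave the arm, since otherwise nothing about it reaches the rest of the system. With at most two transitions remaining, the leader can stay at an arm only while its tape is periodic. Any arm might be the best one, so every tape must be periodic on long stretches. On such a stretch, a suboptimal arm can be explored at only finitely many rates, whereas optimality requires a continuum. The full proof is in Appendix F. ∎

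Since `KL-UCB` attains the constant in Theorem 3 [20, Chapter 10], Theorem 1 fails for one-bit leaders when $K\ge3$.

**Remark 2.** For $K\ge3$, the least sufficient memory is therefore two or three bits. We do not know which, nor whether Theorem 3 holds for $K=2$. Our packets are long, so the construction establishes what is possible asymptotically and is not meant for short horizons.

## A Proof of Proposition 1

Every move increases the packet number. Since the $L_\ell$ are squares, no move passes over one of them, so a level rises by at most one per round. This gives $\bar\ell\le r\le\underline h$.

**The first accepted proposal gives the right moves.** Call a proposal *accepted* if every current packet contains a reply to it other than *no*. All current packets contain the proposals with $h\le\underline h$, in the same positions.

A proposal with $h<\underline h$ is rejected by arm $w$. Take $h=\underline h$ and the first $w$ with $i_w=\underline h$; proposals with an earlier $w$ are rejected. Proposals with $\ell<\bar\ell$ are rejected by an arm of level $\bar\ell$. The value $\ell=\bar\ell$ is available because $\bar\ell\le\underline h$, and for it the numbers $b$ are the bids.

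For $j\in[K]$, some $p$ is accepted exactly when $j$ is the unique highest bidder and has level $\bar\ell$. In that case $j$ replies *leap* and the others reply *step*. If there is no such $j$, the first accepted proposal has $j=K+1$ and $p$ equal to the highest bid. The highest bidders then reply *hop* and the others reply *step*.

**The move phase executes the replies.** Define the *color* of a zero as the number of ones preceding it on its tape, modulo $6$. The number of ones in each header, reply and footer is a multiple of six. Hence:

- the zeros in *leap*, *hop* and *step* have colors $0$, $1$ and $2$;
- padding has color $0$;
- the three zeros in (4), when present, have colors $3$, $4$ and $5$.

If the vote ends on a zero of color $x$, the move phase reads that tape through the next zero of color $x+3$. This zero lies in the footer immediately before the intended destination. The unread remainder of that footer is
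$$1\ \text{ after a step},\qquad 1^{e_k}01\ \text{ after a hop},\qquad 101^{e_k}01\ \text{ after a leap}. \tag{7}$$
Each remainder has at most 11 bits.

**The vote stops at the first accepted proposal.** We use induction on rounds. At the start of a vote, each tape shows a remainder from (7), followed by its current packet. In round 1 the remainders are empty.

None of the first 12 passes is all zero. Indeed, in round 1, or if some arm has just stepped, some tape shows only ones during these passes. Otherwise all arms have just hopped. Then the only zero of arm 1 occurs in pass 8, and the only zero of arm 2 occurs in pass 2.

Divide the subsequent passes into blocks of 36. If the $m$-th reply on a tape is not *no*, its zeros are read in passes $y+1,\dots,y+18$ of block $m$. Here $y\in\{0,\dots,13\}$ is the length of the remainder plus the color of the reply. These passes lie inside block $m$ and include its 18th pass.

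So the first all-zero pass lies in the block of the first accepted proposal, and it ends on a zero of each arm's reply to that proposal. This completes the induction. ∎

## B Proof of Lemma 1

Assume $Y_k<\infty$, since otherwise there is nothing to prove. Consider the $r_n$ rounds whose first pull occurs by time $n$. At the start of each, $\tau(i_j)\le n+10<t_\lambda$ for all $j$, so $\bar\ell\le\lambda$. Let $J=\max\{i:\tau(i)\le Y_k\}$.

**Every leap of arm $k$ ends at a packet at most $J$.** If $k$ leaps, its index exceeds that of $\star$. If also $\bar\ell>U$, its index therefore exceeds $\mu_\star-\delta$. Since arm $k$ has level $\bar\ell$, this gives
$$H_k(t_{\bar\ell})\ge\tau(i_k)\ge t_{\bar\ell-1},$$
and so $\bar\ell\le W_k$. In either case $\bar\ell\le\max\{U,W_k\}$, and $\tau(L_{\bar\ell+1})=t_{\bar\ell}\le Y_k$.

**If round $r\ge\rho$ starts with $i_k>J$, then arm $k$ steps.** We have $\tau(i_k)>t_U$, so $\bar\ell>U$. Also $\underline h^{-a}\le r^{-a}\le\delta$. If $k$ were a highest bidder, then
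$$G_{k,\tau(i_k)}(t_{\bar\ell})>G_{\star,\tau(i_\star)}(t_{\bar\ell})-\underline h^{-a}\ge\mu_\star-2\delta.$$
This would give $\tau(i_k)\le H_k(t_\lambda)\le Y_k$, contradicting $i_k>J$.

Now consider the last of the $r_n$ rounds that starts with $i_k\le J$. It ends with $\sqrt{i_k}\le\sqrt J+1$. Afterwards arm $k$ cannot leap. Each remaining round numbered below $\rho$ increases $\sqrt{i_k}$ by at most one, and each later round increases $i_k$ by one. The final packet number is therefore at most $(\sqrt J+2\rho)^2+r_n$. By Proposition 1 and the definition of $\tau$,
$$T_k(n)^{1/D}\le Y_k^{1/D}+(120K^2)^{1/D}\big(4\rho\sqrt J+4\rho^2+r_n\big), \tag{8}$$
where $\sqrt J\le1+Y_k^{1/(2D)}$.

**The number of rounds.** Each leap increases $\bar\ell$, so at most $\lambda$ rounds contain a leap. Let $I$ be the largest packet at which an arm other than $\star$ starts one of the $r_n$ rounds. Proposition 1 gives $I\le1+\max_{j\ne\star}T_j(n)^{1/D}$.

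Every round without a leap contains a hop from a packet at most $I$. This is clear if an arm other than $\star$ hops. Otherwise $\star$ is the unique highest bidder and does not leap, so its level is below that of another arm, and $i_\star<I$.

The hops of one arm start from distinct values of $\lfloor\sqrt i\rfloor$. Hence $r_n\le\lambda+K\sqrt I$. Substituting into (8) proves the lemma. ∎

## C Proof of Lemma 2

By condition 1,
$$\mathbb Et_U\le\sum_{\ell\le\lambda}t_\ell\cdot O(1/t_\ell)=O(\lambda).$$
Next,
$$\mathbb Et_{W_k}\le\sum_{\ell\ge1}t_\ell\,\mathbb P\big(H_k(t_\ell)\ge t_{\ell-1}\big).$$
For large $\ell$ we have $\sigma_k(t_\ell)<t_{\ell-1}$, so the summand is at most $t_\ell\,\mathbb P(\Theta_k\ge t_{\ell-1})$. The series converges because $\Theta_k$ has an exponential tail and $\log t_\ell=o(t_{\ell-1})$. Finally, $\mathbb EH_k(t_\lambda)\le\sigma_k(t_\lambda)+\mathbb E\Theta_k$. Together these give
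$$\mathbb EY_k\le(1+o(1))\,\sigma_k(t_\lambda).$$

Put $u_k=(\mathbb ET_k(n))^{1/D}$ and $y_k=\sigma_k(t_\lambda)^{1/D}$. Take $L^D$ norms in Lemma 1. The inequalities of Minkowski and Jensen, with $\lambda=o(y_k)$, yield
$$u_k\le(1+o(1))\,y_k+c\sum_{j\ne\star}\sqrt{u_j}.$$
The $y_k$ diverge and have the same order. Maximizing over $k$ shows that every $u_j$ is at most of that order. The last sum is then $o(y_k)$, which proves the lemma. ∎

## D Proof of Theorem 1

**Properties of $S_t$.** Write $x=(x_1,x_2)$. By (A1), $S_t(x)$ is nondecreasing in $t$ and $x_1$, and nonincreasing in $x_2$. It is finite by (A2), and (A3) gives
$$S_t(x)\ge\log (f(t))/d(x_1,x_2). \tag{9}$$

Fix $x$ and $\epsilon>0$. By (A5) and monotonicity, there is $\eta>0$ such that, for large $t$, all values $S_{t'}(x')$ with $(1-\eta)t\le t'\le t$ and $\|x'-x\|_\infty\le\eta$ lie within a factor $1+\epsilon$ of each other. This has two consequences.

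First, $S_{t'}(x)/S_t(x)\to1$ whenever $t\to\infty$ and $t'/t\to1$. Second, the order of growth of $S_t(x)$ is locally constant in $x$. The set of pairs is connected, so this order is the same for all $x$.

**The schedule.** Enumerate the rational pairs as $x^1,x^2,\dots$. For integers $m\ge2$, let
$$v_j(m)=\log S_{\tau(m^2)}(x^j).$$
Each $v_j$ is nonnegative, nondecreasing and unbounded. Its increments tend to zero, and $v_j-v_1$ is bounded. Choose weights $\omega_j>0$ with
$$\sum_j\omega_j\big(1+\sup_m|v_j(m)-v_1(m)|\big)<\infty,$$
and put $\Phi=\sum_j\omega_jv_j$. Then $\Phi\to\infty$ and $\Phi=O(v_1)$. By dominated convergence, the increments of $\Phi$ tend to zero.

Set $m_1=1$ and $m_2=2$. For $\ell\ge2$, let
$$m_{\ell+1}=\min\{m>m_\ell:\Phi(m)\ge\Phi(m_\ell)+\ell^{-1/2}\},$$
and take $L_\ell=m_\ell^2$. Then $\Phi(m_{\ell+1})-\Phi(m_\ell)\to0$, so the same holds for each $v_j$. Also $\Phi(m_{\ell+1})\ge\sqrt\ell-1$. Thus, for every rational pair $x$,
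$$S_{t_\ell}(x)\sim S_{t_{\ell-1}}(x),\qquad \ell=O\big(\log^2S_{t_\ell}(x)\big). \tag{10}$$

**The conditions of Lemma 2.** Use this schedule, the index (2), and $a=1$. Fix a regular instance and a small $\delta>0$.

Condition 1 follows as in [1]. If $G_{\star,s}(t)<\mu_\star-\delta$, then (A1), (A3) and Proposition 2 give
$$\hat\mu_{\star,s}<\mu_\star,\qquad d(\hat\mu_{\star,s},\mu_\star)\ge\log(f(t))/s+2\delta^2.$$
The probability that this happens for some $s$ is at most $\sum_{s\ge1}e^{-2\delta^2s}/f(t)=O(1/t)$.

For condition 2, choose rationals $x_1\in(\mu_k,\mu_k+3\delta)$ and $x_2\in(\mu_\star-3\delta,\mu_\star-2\delta)$. Let $\sigma_k(t)=S_t(x_1,x_2)$. Let $\Theta_k$ be the last $s$ with $\hat\mu_{k,s}>x_1$, or $0$ if there is none. It has an exponential tail by Proposition 2. For $s>\max\{\sigma_k(t),\Theta_k\}$, (A1) gives $G_{k,s}(t)\le x_2$, as required.

Condition 3 follows from the common order of growth, (9), (10) and (A4).

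**Conclusion.** Since $t_{\lambda-1}<n+11$, we have
$$\sigma_k(t_\lambda)\sim\sigma_k(t_{\lambda-1})\le\sigma_k(n+11)\sim\sigma_k(n).$$
Lemma 2 therefore gives $\mathbb ET_k(n)\le(1+o(1))S_n(\mu_k+3\delta,\mu_\star-3\delta)$. By Proposition 4,
$$\limsup_{n\to\infty}\frac{R_n}{\tilde R_n(g)}\le\max_{k\ne\star}\lim_{n\to\infty}\frac{S_n(\mu_k+3\delta,\mu_\star-3\delta)}{S_{\lceil(1-3\delta)n\rceil}(\mu_k-3\delta,\mu_\star+3\delta)}.$$
The policy does not depend on $\delta$. Letting $\delta\downarrow0$ and using (A5) finishes the proof. ∎

## E Proof of Theorem 2

In this appendix, $c$ denotes constants depending only on $K$ and $a$. The schedule satisfies $\log t_\ell\sim(D\log4)\,\ell^{2D}$. Consequently,
$$\log t_\lambda\sim\log n,\qquad \lambda^D=O(\sqrt{\log n}),\qquad t_\ell\le c\,(1+t_{\ell-1})^{1+1/a}. \tag{11}$$

**Optimism.** We claim that
$$\mathbb P\big(\inf\nolimits_sG_{\star,s}(t)<\mu_\star\big)\le1/t. \tag{12}$$
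If $\mu_\star=1$, the index of $\star$ is always $1$. Otherwise, put $\xi_u=(1-X_{\star,u})/(1-\mu_\star)$ and
$$P_s(\theta)=\prod_{u\le s}(1-\theta+\theta\xi_u).$$
Then $\int_0^1P_s(\theta)\,d\theta$ is a nonnegative martingale with mean one. The polynomial $P_s$ is a nonnegative combination of the functions $\binom sj\theta^j(1-\theta)^{s-j}$. Each of these is at most $1$ on $[0,1]$ and has integral $1/(s+1)$. By Proposition 3,
$$e^{s\mathcal K(\hat\nu_{\star,s},\mu_\star)}=\max_{\theta\in[0,1]} P_s(\theta)\le(s+1)\int_0^1P_s(\theta)\,d\theta.$$
Thus $G_{\star,s}(t)<\mu_\star$ forces the martingale above $t$, and Ville's inequality gives (12).

**Proof of (5).** Fix $0<\kappa_k<\mathcal K(\nu_k,\mu_\star)$ for each $k\ne\star$. The objective in Proposition 3 is concave in $\theta$ and vanishes at $\theta=0$. Hence it exceeds $\kappa_k$ at some $\theta_k<1$. By continuity, for small $\delta$ the bounded i.i.d. variables
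$$\log\Big(1-\theta_k+\theta_k\frac{1-X_{k,u}}{1-\mu_\star+2\delta}\Big),\qquad u\ge1,$$
have mean greater than $\kappa_k$.

Let $\Theta_k$ be the last $s$ at which their running average is below $\kappa_k$, or $0$ if there is none. It has an exponential tail by Proposition 2. If $s>\Theta_k$ and $G_{k,s}(t)>\mu_\star-2\delta$, then
$$\kappa_ks\le s\,\mathcal K(\hat\nu_{k,s},\mu_\star-2\delta)\le\log(t(s+1)).$$
So condition 2 of Lemma 2 holds with $\sigma_k(t)\sim(\log t)/\kappa_k$. Condition 1 follows from (12), and condition 3 follows from the growth of $\log t_\ell$. We obtain $\mathbb ET_k(n)\le(1+o(1))(\log n)/\kappa_k$. Now let $\kappa_k\uparrow\mathcal K(\nu_k,\mu_\star)$.

**Proof of (6).** Arms with $\Delta_k<n^{-1/2}$ contribute at most $\sqrt n$ in total. For any other arm $k$, take $\delta=\Delta_k/4$. Let $\Theta_k$ now be the last $s$ with $\hat\mu_{k,s}>\mu_k+\delta$, or $0$ if there is none. Proposition 2 gives $\mathbb P(\Theta_k\ge s)\le e^{-2\delta^2s}$.

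If $s>\Theta_k$ and $G_{k,s}(t)>\mu_\star-2\delta$, then Proposition 3 gives $2\delta^2s\le\log(t(s+1))$. Since $\log(s+1)\le\delta^2s+\log\delta^{-2}$, it follows that
$$H_k(t)\le\max\{\Theta_k,\ \delta^{-2}\log(t/\delta^2)\}.$$
By (11) and the definition of $W_k$, we have $t_{W_k}\le c(1+H_k(t_\lambda))^{1+1/a}$. By (12), $\mathbb Et_U\le\lambda$. Since $\log(t_\lambda/\delta^2)\le c\log n$, we get
$$\mathbb EY_k\le c\,\delta^{-2-2/a}\log^2n.$$

Raise Lemma 1 to the power $D$, and use $T_j(n)\le n$ and (11). This gives
$$T_k(n)\le c\,(Y_k+\rho^{2D}+\sqrt n),\qquad \rho^{2D}=\delta^{-2-6/a}.$$
Therefore
$$\Delta_k\,\mathbb ET_k(n)\le c\big(\Delta_k^{-1-6/a}\log^2n+\sqrt n\big)\le c\,n^{1/2+3/a}\log^2n.$$
Summing over $k$ proves (6). ∎

## F Proof of Theorem 3

Suppose that no regular Bernoulli instance satisfies the stated inequality. Proposition 5 then bounds every suboptimal count from below in probability, while our supposition bounds the weighted sum of their expectations from above by the matching amount. Hence, on every regular Bernoulli instance,
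$$T_k(n)/\log n\to1/d(\mu_k,\mu_\star)\quad\text{in probability, for }k\ne\star. \tag{13}$$
In particular, almost surely every arm is pulled infinitely often.

With probability tending to one, the $n$-th pull of $\star$ occurs between times $n$ and $2n$. So (13) also holds for $N_k(n)$, the number of pulls of $k$ before the $n$-th pull of $\star$.

Each arm has two states, and therefore four outgoing transitions. Call a transition an *exit* if it leads to another arm, and *internal* otherwise.

**Step 1: every arm has at least two exits.** Every arm has at least one. Suppose arm $k$ has exactly one. Then the leader is in the same state whenever it has just left $k$. So the sequence obtained from $(A_t)$ by deleting the pulls of $k$ is a function of the other tapes, and its law does not depend on $\mu_k$.

Take two other arms $i,j$, and an instance in which $k$ is best and $\mu_i<\mu_j$, with $j$ second best. Apply (13) at the times $\lceil\exp((1\pm\epsilon)m\,d(\mu_i,\mu_k))\rceil$. It shows that the number of pulls of $j$ before the $m$-th pull of $i$, divided by $m$, tends in probability to
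$$d(\mu_i,\mu_k)/d(\mu_j,\mu_k).$$
This ratio depends on $\mu_k$, since it diverges as $\mu_k\downarrow\mu_j$. We have a contradiction.

**Step 2: tapes are almost periodic.** A *visit* is a maximal run of consecutive pulls of one arm. All its bits except the last label internal transitions, and by Step 1 there are at most two such transitions.

If no state has two internal transitions, the internal walk is forced, and after its first step it has period one or two. If one state has both, the other state has none. A state with two loops is almost surely never entered. So in this case the walk repeats at most one loop and then makes at most one further internal step.

In both cases, the bits of a visit are 2-periodic apart from the first bit and the last two. Call position $s$ a *defect* of tape $k$ if $M_{k,s}\ne M_{k,s+2}$. A defect requires one of $s,s+1,s+2$ to be an exceptional position of a visit, so each visit accounts for at most nine defects.

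Given $k$ and $\mu\in(0,1)$, choose a regular instance in which arm $k$ is best and has mean $\mu$. At most $1+\sum_{j\ne k}N_j(m+2)$ visits meet the first $m+2$ positions of its tape. By (13), there is a constant $c(k,\mu)$ such that
$$\mathbb P\big(\text{tape $k$ has at most $c(k,\mu)\log m$ defects in }[1,m]\big)\to1. \tag{14}$$
By locality, the law of the tape depends only on $k$ and $\mu$. Thus (14) also holds when arm $k$ is suboptimal.

**Step 3: too few exploration rates are available.** Let $Q=2\cdot4^{K-1}$. Consider $Q+1$ instances with $\mu_1=3/4$, with $\mu_3=\dots=\mu_K=1/4$, and with distinct values of $\mu_2\in(0,1/2)$. Couple them so that they share all tapes except that of arm 2.

To each of the finitely many suboptimal tapes assign the rate $\gamma=1/d(\mu,3/4)$, where $\mu$ is its mean. By (14), there is $c>0$ such that these tapes have at most $c\log m$ defects in $[1,m]$ in total, with probability tending to one.

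Let $\beta=e^{1/(20c)}$. Call an integer $u$ *clean* if none of these tapes has a defect in its interval $[\gamma\beta^{u-1},\gamma\beta^{u+2}]$. A defect spoils at most four values of $u$. With probability tending to one, the intervals for $u\in[N,2N)$ contain at most $N/10+O(1)$ defects, so at least half of these $u$ are clean. By averaging, there are arbitrarily large deterministic $u$ that are clean with probability at least $1/3$.

Put $n_u=\lceil\exp(\beta^u)\rceil$, and consider the period between the $n_u$-th and $n_{u+1}$-th pulls of arm 1. By (13), with probability tending to one, each suboptimal tape is read during this period from position $(1+o(1))\gamma\beta^u$ to position $(1+o(1))\gamma\beta^{u+1}$, in every instance that uses it. Hence, for some large $u$, the following hold together with positive probability:

- the part of each suboptimal tape read during the period is 2-periodic;
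- the $Q+1$ instances make pairwise different numbers of pulls of arm 2 during the period.

By the first property, the run during the period is determined by tape 1, the register at the start of the period, and the next two bits of every other tape. Tape 1 is shared, and the remaining data take at most $Q$ values. So two instances have identical runs during the period, contradicting the second property. ∎

## G Existing results

**Proposition 2** (Hoeffding's inequality in maximal form, and [20, Chapter 10]). *Let $\hat\mu_s$ be the running average of i.i.d. $[0,1]$-valued variables with mean $\mu$. For $x>0$,*
$$\mathbb P(\exists\, s'\ge s:\hat\mu_{s'}\ge\mu+x)\le e^{-2sx^2},$$
*and the same bound holds for downward deviations. Also,*
$$\mathbb P\big(\hat\mu_s<\mu,\ d(\hat\mu_s,\mu)\ge x\big)\le e^{-sx}.$$
*For $0\le p\le q\le r<1$, we have $d(p,r)\ge d(p,q)+2(r-q)^2$.*

**Proposition 3** ([15] and Pinsker's inequality). *For a law $\nu$ on $[0,1]$ with mean $\mu$, and for $m\in[0,1)$,*
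$$\mathcal K(\nu,m)=\max_{\theta\in[0,1]}\mathbb E_{X\sim\nu}\log\Big(1-\theta+\theta\frac{1-X}{1-m}\Big)\ \ge\ 2(m-\mu)_+^2 .$$

**Proposition 4** ([1, Lemma 2]). *Let $g$ satisfy (A1)–(A4). On a regular instance, for $0<\delta<\min\{\min_k\mu_k,\,1-\mu_\star\}$,*
$$\tilde R_n(g)\ge(1-o(1))\sum_{k\ne\star}\Delta_k\,S_{\lceil(1-\delta)n\rceil}(\mu_k-\delta,\mu_\star+\delta).$$

**Proposition 5** ([18, Theorem 2]). *Suppose a policy has $R_n=o(n^\eta)$ for every $\eta>0$ on every regular Bernoulli instance. Then on every such instance, for $k\ne\star$ and $\epsilon>0$,*
$$\mathbb P\Big(T_k(n)\ge\frac{(1-\epsilon)\log n}{d(\mu_k,\mu_\star)}\Big)\to1 .$$
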